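# Reversed Two-Stage Regression for Proximal Causal Inference Without a Location-Shift Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage regression is a simple way to remove unmeasured confounding with a pair of proxies. For a binary outcome, its justification requires the confounder to follow a location-shift model among non-cases. We determine what can be learned without that requirement. The treatment is binary. Given the confounder, the outcome and its proxy follow a joint exponential family with unknown sufficient statistic and base measure, which includes the logistic models of Liu et al. (2024) for a binary outcome and a categorical proxy. We impose a relevance and integrability condition that a binary treatment proxy can satisfy when the confounder is scalar.

We show that reversing the first stage, by regressing the treatment proxy on the outcome and its proxy, yields a score that removes confounding exactly. For a binary outcome, a binary treatment proxy and a scalar confounder, the identified set for the causal log odds ratio is either one point or the whole real line, and an observable criterion decides which. In that setting, with a bounded scalar outcome proxy, smooth positive densities, a score with nonzero slope and no covariates, we construct a root-$N$ estimator whenever the scores of cases and non-cases overlap. It is efficient when the confounder is continuous. Finally, we obtain the sharp identified set for a binary logistic proxy that is conditionally independent of the outcome, with a finitely valued treatment proxy.

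## 1 Introduction

Observational studies often record imperfect markers of a confounder instead of the confounder itself. Proximal causal inference uses two such markers, a treatment proxy $Z$ and an outcome proxy $W$, to learn the effect of a treatment $A$ on an outcome $Y$ despite an unmeasured confounder $U$ [1, 2, 3]. The general theory rests on completeness conditions and on bridge functions that solve integral equations. Li et al. [4] developed it for the conditional odds ratio. Completeness requires proxies as rich as the confounder, so it excludes a binary $Z$ with a continuous $U$.

Liu, Park, Li and Tchetgen Tchetgen [5] replaced the integral equations by two generalized linear regressions. The first predicts $W$, and the second adjusts the outcome regression for the prediction. With a logit link, their argument needs an assumption beyond the structural models. Among subjects with $Y=0$ (and $W=0$ if $W$ is categorical), the distribution of $U$ must depend on $(A,Z)$ only through its mean. This *location-shift assumption* concerns an unmeasured variable in a stratum defined after treatment, and a violation can reverse the sign of the estimate (Section 3). Restrictions on the confounder's distribution also appear in later regression-based methods [6, 7, 8]. It is therefore important to know which conclusions come from the proxies and which come from this assumption.

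The measurement error literature gives partial answers. Stefanski and Carroll [9] eliminated a latent covariate from a generalized linear model by conditioning on a sufficient statistic that involves the outcome. Their statistic is computable because the error is normal with a known variance structure. Buzas and Stefanski [10] extended the idea to instruments in parametric normal models, and Huang and Wang [11] treated logistic regression with additive errors. Nagasawa [12] used the conditional distribution of a proxy as a control variable, under completeness. We borrow the conditioning argument of [9]. Here, however, the sufficient statistic is an arbitrary unknown function of $(Y,W)$. Our starting point is that a regression of $Z$ on $(Y,W)$ recovers it up to a one-to-one transformation.

For a binary treatment, under an exponential-family structural model and a relevance condition (Assumptions 1 and 2), we establish the following.

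1. The reversed regression removes confounding exactly, with no model for the law of $(A,Z,U)$ (Result 1). For binary $Y$, it recovers an average of conditional odds ratios under arbitrary $A$–$U$ interaction, a case left open in [5] (Result 2).
2. For binary $Y$ and $Z$ and scalar $U$, we give a necessary and sufficient condition for identification (Result 3). A continuously distributed score always identifies the effect. In the categorical main-effects models of [5], every value of the effect fits the data unless certain slopes coincide.
3. In the same setting, under smoothness conditions on a bounded scalar $W$ (Assumption 3), overlap of the scores gives root-$N$ estimation. For continuous $U$, our estimator is efficient and overlap is necessary for regular estimation (Result 4).

We also treat a binary $W$ that is independent of $Y$ given $(A,Z,U)$, with $Z$ finitely valued. There the logistic models alone give an explicit sharp identified set (Result 5).

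Section 2 gives the results and procedures, Section 3 an example, and Section 4 the limitations. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Causal Structure

We observe $N$ independent copies of $(Y,A,Z,W)$. The treatment is binary with $0<\Pr(A=1)<1$, the outcome is real, and $U\in\mathbb R^d$. Write $V=(Y,W)$ and $J=(A,Z)$, with values $v=(y,w)$ and $j=(a,z)$. Measured covariates are suppressed. Results 1 and 2 apply within each level of such covariates.

**Assumption 1 (structural model).** For an unknown $\sigma$-finite measure $H$ and an unknown measurable function $\alpha$ with values in $\mathbb R^d$,
$$
\Pr(V\in dv\mid A=a,Z=z,U=u)=\frac{\exp\{\beta ay+\alpha(v)^{\top}u\}\,H(dv)}{c(a,u)}, \tag{1}
$$
where $c(a,u)$ is the normalizing constant.

Two special cases are of particular interest.

- **The logistic models of [5].** For binary $(Y,W)$, take $\alpha(y,w)=\beta_uy+\alpha_uw+\beta_{uw}yw$ and $H\{(y,w)\}=\exp(\beta_0y+\alpha_0w+\beta_wyw)$. Polytomous $W$ is covered in the same way.
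- **A logistic outcome with a general proxy.** Let $\operatorname{logit}\Pr(Y=1\mid A,Z,W,U)=\beta_0+\beta A+\beta_u^\top U$, and let $W$ given $(A,Z,U)$ have density proportional to $h(w)\exp\{T(w)^\top U\}$. Then $\alpha(y,w)=T(w)+\beta_uy$. Since $h$ and $T$ are unknown, this includes any unknown one-to-one transformation of a normal linear proxy.

For binary $Y$, $\beta$ is the log odds ratio between $A$ and $Y$ given $(U,W)$, denoted $\beta_a$ in [5]. It is the conditional causal log odds ratio under consistency, positivity and $Y_a\perp A\mid U,W$, where $Y_a$ is the potential outcome.

Put $G(dj,du)=\Pr(J\in dj,U\in du)/c(a,u)$. The joint law of $(V,J,U)$ is
$$
\exp\{\beta ay+\alpha(v)^\top u\}\,H(dv)\,G(dj,du). \tag{2}
$$
Conversely, every probability law of this form satisfies (1). Fix a known function $q(Z)\in\mathbb R^d$ and define
$$
M_a(t)=\int_{\{A=a\}}e^{t^\top u}\,dG,\qquad m(t)=\frac{1}{M_0(t)}\int_{\{A=0\}}q(z)e^{t^\top u}\,dG .
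$$

**Assumption 2 (relevance).** The function $\alpha$ takes values in an open convex set $\Omega$ on which $\int(1+|q(z)|)e^{t^\top u}dG<\infty$. On $\Omega$, the map $m$ is one-to-one with nonsingular derivative.

For bounded $q$, the integrability condition is automatic if $U$ is bounded. It is also automatic if $\alpha(V)$ has a positive density on $\mathbb R^d$, because the integral is then finite on a convex set of full Lebesgue measure. The second condition has simple sufficient conditions.

**Lemma 1.** *Suppose the integrability condition holds, and let $\zeta(U)=E[q(Z)\mid A=0,U]$. Assumption 2 holds in either of these cases:*

*(a) $d=1$, and $\zeta$ is monotone and not almost surely constant given $A=0$;*

*(b) $\zeta(U)=c+\Gamma U$ with $\Gamma$ invertible, and $U$ given $A=0$ is not concentrated on a hyperplane.*

Part (a) allows a single binary $Z$ with a continuous $U$.

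### 2.2 General $(Y,W)$

The location-shift assumption makes $(A,Z)$ informative about $U$ through a single index. On the other side of the model, (1) already makes $(Y,W)$ informative about $U$ through the index $\alpha(Y,W)$. This suggests reversing the first stage. Define
$$
S(y,w)=E[q(Z)\mid A=0,Y=y,W=w],\qquad S=S(Y,W).
$$
The score $S$ is evaluated for every subject, treated or not, at that subject's own outcome.

**Result 1.** *Under Assumptions 1 and 2,*
$$
\Pr(Y\in dy\mid A,Z,U,S)\ \propto\ e^{\beta Ay}\,\Pr(Y\in dy\mid A=0,S). \tag{3}
$$
*Hence $Y\perp(Z,U)\mid A,S$, and $\beta$ is identified whenever $Y$ is not almost surely a function of $S$. For binary $Y$,*
$$
\operatorname{logit}\Pr(Y=1\mid A,Z,S)=\beta A+\eta(S), \tag{4}
$$
*where $\eta(S)=\operatorname{logit}\Pr(Y=1\mid A=0,S)\in[-\infty,\infty]$.*

Non-collapsibility of the odds ratio causes no difficulty, because $U$ no longer predicts $Y$ once $A$ and $S$ are given. For binary $Y$, the identifying condition says that the scores of cases and non-cases overlap. In the second special case above, it holds whenever $T(W)$ has a positive density on $\mathbb R^d$.

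**Procedure 1 (binary $Y$).**

1. Among the untreated, regress $q(Z)$ on $(Y,W)$.
2. Compute the fitted value $\hat S$ for every subject.
3. Keep the subjects whose $\hat S$ lies in the range shared by cases and non-cases.
4. Fit a logistic regression of $Y$ on $A$ and a flexible function of $\hat S$.

Section 2.4 gives a version with large-sample guarantees. The score remains useful when the effect depends on $U$.

**Result 2.** *Let $Y$ be binary. Suppose Assumptions 1 and 2 hold with $\beta$ in (1) replaced by an arbitrary measurable function $\tau(u)$. Then, almost surely on the event that $\eta(S)$ is finite,*
$$
\frac{\operatorname{odds}(Y=1\mid A=1,S)}{\operatorname{odds}(Y=1\mid A=0,S)}=E\big[e^{\tau(U)}\mid A=1,Y=0,S\big].
$$

The adjusted odds ratio is thus a convex average of the conditional odds ratios. It equals one under the null, and it has the correct direction whenever $\tau$ has constant sign.

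### 2.3 Binary $Y$ and Arbitrary $W$

In this subsection and the next, $Y$ and $Z$ are binary, $q(Z)=Z$, and $d=1$. Both values of $Y$ and all four values of $J$ have positive probability. The *identified set* consists of the values of $\beta$ in all such models that satisfy Assumptions 1 and 2 and generate the observed law.

Call $S$ *sequential* if its distribution is concentrated on a strictly increasing sequence indexed by a finite or infinite interval of integers. A finitely valued score is sequential. A score whose distribution has a continuous component is not.

**Result 3.** *In this setting, suppose Assumptions 1 and 2 hold.*

*(a) If $S$ is sequential and $Y$ is almost surely a function of $S$, the identified set is $\mathbb R$. In every other case it is $\{\beta\}$.*

*(b) Let $W\in\{0,\dots,K\}$. Restrict the true and candidate models to the main-effects form $\alpha(y,w)=\beta_uy+\alpha_{uw}$, with $H$ positive at every point. The identified set is $\{\beta\}$ if $\beta_u=\alpha_{uw}-\alpha_{uw'}$ for some $w,w'$, and it is $\mathbb R$ otherwise.*

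The criterion in (a) depends only on the observed law. Part (b) concerns the binary-outcome structural models in the main text of [5]. For binary $W$, its condition reads $\beta_u\in\{0,\alpha_u,-\alpha_u\}$. Apart from these coincidences, those structural models and a relevant binary $Z$ place no restriction on $\beta$. By contrast, a continuous score identifies $\beta$ even without overlap.

### 2.4 Binary $Y$ and Continuous $W$

**Assumption 3 (smoothness).** The proxy $W$ takes values in $[0,1]$. The eight joint densities $p_{yj}(w)$ of $(Y=y,J=j,W=w)$ are positive and twice continuously differentiable on $[0,1]$. For $y=0,1$, the function $\alpha(y,\cdot)$ is continuous and $\partial_wS(y,w)\ne0$ on $[0,1]$.

The following quantities are explicit functions of the eight densities. The score is $S(y,\cdot)=p_{y,01}/(p_{y,00}+p_{y,01})$. Let $w_y$ be its inverse, and let $\mathcal O$ be the intersection of the ranges of $S(0,\cdot)$ and $S(1,\cdot)$. For $s\in\mathcal O$, define
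$$
f_{yj}(s)=\frac{p_{yj}(w_y(s))}{|\partial_wS(y,w_y(s))|},\qquad
\pi_j=\frac{f_{1j}}{f_{0j}+f_{1j}},\qquad
\omega_j=\frac{f_{0j}f_{1j}}{f_{0j}+f_{1j}},
$$
$$
D_j(s)=\frac{d}{ds}\log\frac{p_{0j}(w_0(s))}{p_{0,00}(w_0(s))}.
$$
Here $f_{yj}$ is the joint density of $(Y,J,S)$, and $\pi_j(s)=\Pr(Y=1\mid J=j,S=s)$.

At each $s\in\mathcal O$, regress $a$ on $(1,D_j(s))$ across the four cells $j=(a,z)$, by least squares with weights $\omega_j(s)$. Let $R_j(s)$ be the residual. Put
$$
\psi=1\{S\in\mathcal O\}\,R_J(S)\{Y-\pi_J(S)\},\qquad
\mathcal I=E[\psi^2]=\int_{\mathcal O}\sum_j\omega_jR_j^2\,ds .
$$
The covariate $D$ absorbs the first-order effect of estimating the score.

**Procedure 2.**

1. Split the sample in half. From the first half, obtain continuously differentiable estimates $\hat p_{yj}$.
2. Compute $\hat S,\hat{\mathcal O},\hat\pi,\hat\omega,\hat D,\hat R,\hat\psi$ and $\hat{\mathcal I}$ by substituting $\hat p$ for $p$.
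3. With $\mathbb P_2$ denoting the average over the second half, compute
$$
\hat\beta^{(1)}=\hat{\mathcal I}^{-1}\Big[\int_{\hat{\mathcal O}}\sum_j\hat\omega_j\hat R_j\operatorname{logit}\hat\pi_j\,ds+\mathbb P_2\hat\psi\Big]. \tag{5}
$$
4. Exchange the halves and average the two estimates to obtain $\hat\beta$.

The estimator may be defined arbitrarily when these quantities do not exist. Let $\delta_0=\max_{y,j}\|\hat p_{yj}-p_{yj}\|_\infty$ and $\delta_1=\max_{y,j}\|\hat p_{yj}'-p_{yj}'\|_\infty$. We require
$$
\delta_1=o_P(1),\qquad \delta_0(\delta_0+\delta_1)=o_P(N^{-1/2}). \tag{6}
$$
Under Assumption 3, boundary-corrected kernel estimators satisfy (6), as shown in Appendix A.3.

**Result 4.** *In the setting of Section 2.3, suppose Assumptions 1–3 hold.*

*(a) If $\mathcal O$ has positive length and (6) holds, then $\mathcal I>0$, $\hat{\mathcal I}\to\mathcal I$ in probability, and*
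$$
\sqrt N(\hat\beta-\beta)=\frac{1}{\mathcal I\sqrt N}\sum_{i=1}^N\psi_i+o_P(1)\ \xrightarrow{D}\ \mathcal N(0,\mathcal I^{-1}).
$$

*(b) Suppose the support of $U$ given each value of $J$ has a finite accumulation point, as it does for continuous $U$. Then $\psi$ is the efficient score for $\beta$ in the model defined by Assumptions 1–3. Consequently, the estimator in (a) is efficient, and no regular root-$N$ estimator exists if $\mathcal O$ has length zero.*

No smoothness is assumed for the law of $U$, and the procedure solves no integral equation.

### 2.5 Binary $(Y,W)$

The negative conclusion of Result 3 allows an association between $Y$ and $W$ given $U$. We now exclude it, as in the first causal diagram of [5]. Let $U$ be scalar, let $Z$ be finitely valued, and suppose
$$
\begin{aligned}
\operatorname{logit}\Pr(Y=1\mid A,Z,W,U)&=\beta_0+\beta A+\beta_uU,\\
\operatorname{logit}\Pr(W=1\mid A,Z,U)&=\alpha_0+\alpha_uU,\qquad \alpha_u\ne0 .
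\end{aligned} \tag{7}
$$
The law of $(A,Z,U)$ is unrestricted, and Assumption 2 is not imposed. Put $\rho=\beta_u/\alpha_u$ and $\gamma=\beta_0-\rho\alpha_0$. For each cell $j$ of positive probability, define
$$
\lambda_{yj}=\operatorname{logit}\Pr(W=1\mid Y=y,J=j),\qquad \kappa_{wj}=\operatorname{logit}\Pr(Y=1\mid W=w,J=j).
$$
The observed $Y$–$W$ log odds ratio is $L_j=\lambda_{1j}-\lambda_{0j}=\kappa_{1j}-\kappa_{0j}$. If $\beta_u\neq0$ and $U$ is nondegenerate in every cell, then all $L_j$ are positive, after recoding $W$ if necessary.

**Result 5.** *Suppose all these logits are finite and every $L_j>0$.*

*(a) A value $(\gamma,\beta,\rho)$ is compatible with (7) and the observed law if and only if $\rho>0$ and, for every $j=(a,z)$, the line $\kappa=\gamma+\beta a+\rho\lambda$ meets the open segment joining $(\lambda_{0j},\kappa_{0j})$ to $(\lambda_{1j},\kappa_{1j})$.*

*(b) Suppose also that the second-stage equation of [5] holds in the observed law:*
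$$
\kappa_{wj}=\beta_0^*+\beta_a^*a+\beta_u^*\lambda_{1j}+\tilde\beta_ww,\qquad \beta_u^*>0 .
$$
*Suppose each treatment arm contains a cell whose $\lambda_{1j}$ exceeds that of some cell in the other arm by at least $\tilde\beta_w$. Then the identified set for $\beta$ is*
$$
\big\{\beta_a^*+\theta\,(\beta_u^*-1)\,\tilde\beta_w:\ -1<\theta<1\big\}.
$$

In (a), the constraints are linear in $(\gamma,\beta,\rho)$ within each of the regions $\rho<1$, $\rho=1$ and $\rho>1$. In (b), the coefficient reported by the original procedure is the midpoint of the sharp set. The half-width $|\beta_u^*-1|\tilde\beta_w$ can be read from the same regression.

## 3 Illustration: Unequal Confounder Variances

The following population calculation compares the two directions of the first stage. Let $Z$ be binary, let $\operatorname{logit}\Pr(Y=1\mid A,Z,U)=\beta A+U$, and let $W$ equal $U$ plus independent standard normal noise. Among non-cases, let $U\mid A=a,Z=z$ be normal with mean $z$ and variance $1+2a$. The location-shift assumption fails because the variance differs between arms.

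Exponential tilting gives
$$
E[W\mid A,Z,Y=1]=Z+1+2A,\qquad \operatorname{logit}\Pr(Y=1\mid A,Z)=\tfrac12+(\beta+1)A+Z .
$$
With a saturated first stage, the second stage of [5] therefore fits exactly:
$$
\operatorname{logit}\Pr(Y=1\mid A,Z)=-\tfrac12+(\beta-1)A+E[W\mid A,Z,Y=1].
$$
If $\beta=1/2$, it reports an odds ratio of $0.61$ when the true value is $1.65$.

For the reversed procedure, let $\phi$ be the standard normal density. The ratio $e^{u}\phi(t-1-u)/\phi(t-u)=e^{t-1/2}$ does not involve $u$. It follows that, for a constant $c$,
$$
\operatorname{logit}S=c+\tfrac12(Y+W),\qquad \operatorname{logit}\Pr(Y=1\mid A,Z,S)=-2c-\tfrac12+\beta A+2\operatorname{logit}S .
$$
Both stages are ordinary logistic regressions, and the coefficient of $A$ is $\beta$.

## 4 Discussion

Within model (1), the role of the location-shift assumption depends on the outcome proxy. With a continuous score, a scalar confounder and a relevant binary $Z$, it is not needed for a binary outcome. With a categorical proxy, some further restriction is generally needed. This is a reason to retain continuous proxies, such as the pH and hematocrit measurements that were dichotomized in [5].

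The representation (2) is preserved, with the same $\beta$, under sampling with positive probability $\xi_1(Y,W)\,\xi_2(A,Z,U)$. Result 1 therefore applies to case-control samples. It also applies under selection on the confounder, provided Assumption 2 holds in the sampled population. The implication $Y\perp Z\mid A=1,S$ offers a check of the model.

There are limitations. For continuous $W$, Assumption 1 restricts the whole conditional distribution, whereas [5] restricts only its mean, so the two sets of assumptions are not nested. Results 3–5 concern a scalar confounder. Result 4 is proved without covariates, and we have not studied finite-sample performance. All targets are conditional, and we make no claim about marginal effects.

## References

1. Miao W, Geng Z, Tchetgen Tchetgen EJ. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
2. Tchetgen Tchetgen EJ, Ying A, Cui Y, Shi X, Miao W. An introduction to proximal causal inference. *Statistical Science*, 2024.
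3. Cui Y, Pu H, Shi X, Miao W, Tchetgen Tchetgen EJ. Semiparametric proximal causal inference. *Journal of the American Statistical Association*, 2024.
4. Li KQ, Shi X, Miao W, Tchetgen Tchetgen EJ. Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237, 2022.
5. Liu J, Park C, Li K, Tchetgen Tchetgen EJ. Regression-based proximal causal inference. arXiv:2402.00335, 2024.
6. Li K, Linderman GC, Shi X, Tchetgen Tchetgen EJ. Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924, 2024.
7. Song Y, et al. Proximal learning for trials with external controls: a case study in HIV prevention. arXiv:2603.04544, 2026.
8. Xu DA, et al. Regression-based proximal reconciliation of conflicting trials with unmeasured effect modifiers. arXiv:2608.04202, 2026.
9. Stefanski LA, Carroll RJ. Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika*, 1987.
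10. Buzas JS, Stefanski LA. Instrumental variable estimation in generalized linear measurement error models. *Journal of the American Statistical Association*, 1996.
11. Huang Y, Wang CY. Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association*, 2001.
12. Nagasawa K. Treatment effect estimation with noisy conditioning variables. arXiv:1811.00667, 2018.
13. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press, 1998.
14. Karlin S, Studden WJ. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
15. Chamberlain G. Binary response models for panel data: identification and information. *Econometrica*, 2010.

## Appendix

### Appendix Outline

Section A.1 proves Lemma 1 and Results 1 and 2. Sections A.2–A.5 prove Results 3, 4(a), 4(b) and 5, respectively. Result 4 uses standard sample-splitting and tangent-space methods [13, Chapter 25]. Result 5 uses the geometry of moment cones [14]. Related convexity arguments appear for fixed-effects binary response models in [15].

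When $Z$ is binary, write $G_j(du)=G(\{j\},du)$ and $M_j(t)=\int e^{tu}G_j(du)$.

### A.1 The Reversed First Stage

**Proof of Lemma 1.** Let $E_t$ denote expectation under $e^{t^\top u}dG/M_0(t)$ restricted to $A=0$. This law is equivalent to the true law given $A=0$, and it has the same conditional distribution of $Z$ given $U$. Hence $m(t)=E_t\zeta(U)$ and $m'(t)=\operatorname{Cov}_t(\zeta(U),U)$.

In case (a), this covariance equals $\frac12E_t[\{\zeta(U)-\zeta(\tilde U)\}(U-\tilde U)]$ for an independent copy $\tilde U$. It is nonzero and has the same sign for all $t$.

In case (b), $\Gamma^{-1}m'(t)=\operatorname{Cov}_t(U)$ is positive definite. Integrating along a segment in $\Omega$ gives $(t_1-t_2)^\top\Gamma^{-1}\{m(t_1)-m(t_2)\}>0$ for $t_1\neq t_2$. ∎

**Proof of Results 1 and 2.** We work with a general $\tau(u)$. Result 1 is the case $\tau\equiv\beta$. By (2), the law of $V$ in each arm is equivalent to $H$, so $S$ is defined almost surely in both arms.

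Put $B=\alpha(V)$. Given $A=0$ and $V$, the law of $(Z,U)$ is $e^{B^\top u}dG/M_0(B)$ restricted to $A=0$. Thus $S=m(B)$. By Assumption 2, $m$ is a homeomorphism onto its image, so conditioning on $S$ is the same as conditioning on $B$.

Let $Q(dv)=M_0(\alpha(v))H(dv)/\Pr(A=0)$ be the law of $V$ given $A=0$. The law of $V$ given $(A,Z,U)=(a,z,u)$ has $Q$-density
$$
e^{\tau(u)ay}\times\frac{\Pr(A=0)\,e^{\alpha(v)^\top u}}{M_0(\alpha(v))\,c(a,u)} .
$$
The second factor depends on $v$ only through $\alpha(v)$, so it cancels when we condition on $B$. For bounded $\varphi$,
$$
E[\varphi(Y)\mid A=a,Z=z,U=u,B]=\frac{E_Q[\varphi(Y)e^{\tau(u)aY}\mid B]}{E_Q[e^{\tau(u)aY}\mid B]}. \tag{8}
$$
For $\tau\equiv\beta$, this gives (3) and (4).

If $Y$ is not a function of $S$, then $\Pr(Y\in\cdot\mid A=0,S)$ is nondegenerate on a set of scores with positive probability in both arms. Distinct exponential tilts of a nondegenerate law are distinct. Since $S$ is determined by the observed law, (3) determines $\beta$.

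For binary $Y$ and finite $\eta(S)$, (8) gives
$$
\Pr(Y=1\mid A=1,U,S)=e^{\eta(S)+\tau(U)}\Pr(Y=0\mid A=1,U,S).
$$
Take expectations given $(A=1,S)$ and divide by $e^{\eta(S)}\Pr(Y=0\mid A=1,S)$. This proves Result 2. ∎

### A.2 The Identified Set

**Proof of Result 3.**

*Step 1: identification.* By (2) and $S=m(\alpha(V))$,
$$
\operatorname{logit}\Pr(A=1\mid V)=\beta Y+F(S),\qquad F=\log(M_1/M_0)\circ m^{-1}.
$$
The functions $M_0$, $M_1$ and $m$ are real analytic on $\Omega$, and $m'\ne0$. Hence $F$ is analytic on the open interval $m(\Omega)$.

Suppose a second model generates the same observed law with $\tilde\beta\ne\beta$. It has the same score $S$ and its own analytic function $\tilde F$. The domains of $F$ and $\tilde F$ intersect in an open interval $I$ that contains $S$ almost surely, and
$$
(F-\tilde F)(S)=(\tilde\beta-\beta)Y\quad\text{almost surely}.
$$
So $Y$ is a function of $S$. Since $Y$ takes both values, $F-\tilde F$ is not constant, and its level sets have no accumulation point in $I$. The score is concentrated on two such level sets and is therefore sequential. Thus the identified set is $\{\beta\}$ unless both conditions in (a) hold.

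*Step 2: a linear system.* Now suppose both conditions hold. List the atoms of $S$ in increasing order as $(s_k)$, and let $Y=y_k$ on $\{S=s_k\}$. There are at least two atoms. By (2), $\Pr(J=j\mid V)$ is proportional to $e^{\beta aY}M_j(\alpha(V))$. It therefore equals a constant $\theta_{kj}>0$ on $\{S=s_k\}$.

Fix any $\tilde\beta\in\mathbb R$ and put $x_{kj}=\theta_{kj}e^{-\tilde\beta ay_k}$. Then
$$
0<x_{kj}\le C:=e^{|\tilde\beta|},\qquad \frac{x_{k,01}}{x_{k,00}+x_{k,01}}=s_k .
$$
Choose $\varepsilon_k\in(0,1/2]$ so small that any numbers with $|g_{kj}-x_{kj}|\le2C\varepsilon_k$ are positive and make $g_{k,01}/(g_{k,00}+g_{k,01})$ strictly increasing in $k$. This is possible because each $s_k$ is at a positive distance from its neighbors.

Next choose increasing points $u_k$, with all gaps at least one, such that
$$
\sum_{l\ne k}e^{-(u_k-u_l)^2/2}\le\varepsilon_k\quad\text{for every }k. \tag{9}
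$$
To do so, take $r_k\ge1$ with $2\sum_{i\ge0}e^{-(r_k+i)^2/2}\le\varepsilon_k$, and set $u_{k+1}-u_k=\max(r_k,r_{k+1})$.

By (9), the matrix $(e^{-(u_k-u_l)^2/2})_{k,l}$ differs from the identity by an operator of norm at most $1/2$ on $\ell^\infty$. For each $j$, the Neumann series gives a solution of
$$
\sum_le^{-(u_k-u_l)^2/2}\,g_{lj}=x_{kj} \tag{10}
$$
with $\sup_l|g_{lj}|\le2C$. Equations (9) and (10) imply $|g_{kj}-x_{kj}|\le2C\varepsilon_k$.

*Step 3: the alternative model.* Let $P_V$ be the observed law of $V$. For $v$ with $S(v)=s_k$, define
$$
\tilde\alpha(v)=u_k,\qquad \tilde H(dv)=e^{-u_k^2/2}P_V(dv),
$$
and let $\tilde G_j\{u_l\}=g_{lj}e^{-u_l^2/2}$. Substitute these into (2) and sum over $l$. By (10), the result is $e^{\tilde\beta ay_k}x_{kj}P_V(dv)=\theta_{kj}P_V(dv)$, which is the observed law.

The transforms $\tilde M_j$ are finite on $\mathbb R$, because $g$ is bounded and the $u_l$ are at least one apart. In the new model, $\Pr(Z=1\mid A=0,U=u_l)=g_{l,01}/(g_{l,00}+g_{l,01})$ is strictly increasing. Lemma 1(a) gives Assumption 2. This proves (a).

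The alternative confounder can also be made continuous. Convolving each $\tilde G_j$ with a standard normal law and multiplying $\tilde H$ by $e^{-\tilde\alpha^2/2}$ changes neither the observed law nor the function $m$ of the new model.

*Step 4: part (b).* If $\beta_u=\alpha_{uw}-\alpha_{uw'}$, then $S(1,w')=S(0,w)$, and Result 1 applies. Otherwise $Y$ is a function of the finitely valued score.

Replacing $U$ by $-U$ if necessary, assume $m$ is increasing. In Step 2, take $u_k=r\,m^{-1}(s_k)$. There are finitely many atoms, so (9) and the gap condition hold for large $r$. Then $\tilde\alpha=r\alpha$ has the main-effects form, and $\tilde H$ is positive at every point. ∎

### A.3 Asymptotic Normality

**Proof of Result 4(a).**

*Step 1: structure.* Let $k_j=\log(M_j/M_{00})\circ m^{-1}$. This function is analytic on $m(\Omega)$, which contains the compact ranges of $S(0,\cdot)$ and $S(1,\cdot)$. By (2) and continuity,
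$$
\log p_{yj}(w)=\beta ay+\log p_{y,00}(w)+k_j(S(y,w)). \tag{11}
$$
Hence $D_j=k_j'$ on $\mathcal O$. In particular, $D_{00}=0$ and $D_{01}(s)=1/\{s(1-s)\}$, so the regression defining $R$ is nonsingular.

If $a=c_0+c_1D_j$ held in all four cells, the two untreated cells would force $c_0=c_1=0$, which is impossible in the treated cells. Thus $\sum_j\omega_jR_j^2>0$ throughout $\mathcal O$, and $\mathcal I>0$.

*Step 2: convergence of the fitted quantities.* Condition on the first half of the sample. With probability tending to one, $\delta_0+\delta_1$ is small enough that $\hat p_{yj}$ and $|\partial_w\hat S|$ are bounded above and away from zero. We work on this event. All remainders below are uniform in $s$, with constants depending only on the true law.

The identities $\hat D_{00}=0$ and $\hat D_{01}(s)=1/\{s(1-s)\}$ still hold, so $\hat\omega$, $\hat D$ and $\hat R$ are uniformly bounded. The endpoints of $\hat{\mathcal O}$ converge to those of $\mathcal O$. The fitted functions converge uniformly on compact subintervals of the interior of $\mathcal O$, and $\hat S\to S$ uniformly. Since $S$ has a bounded density, $\hat{\mathcal I}\to\mathcal I$ and $\|\hat\psi-\psi\|_{L^2(P)}\to0$ in probability.

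*Step 3: the bias.* For a new observation, the joint density of $(Y,J,\hat S)$ on $\hat{\mathcal O}$ is
$$
f^*_{yj}(s)=\frac{p_{yj}(\hat w_y(s))}{|\partial_w\hat S(y,\hat w_y(s))|}.
$$
It has the same denominator as $\hat f_{yj}$, so $f^*_{yj}/\hat f_{yj}=1+O(\delta_0)$. Since $\hat f_{1j}(1-\hat\pi_j)=\hat f_{0j}\hat\pi_j=\hat\omega_j$,
$$
\begin{aligned}
E\hat\psi&=\int_{\hat{\mathcal O}}\sum_j\hat\omega_j\hat R_j\Big(\frac{f^*_{1j}}{\hat f_{1j}}-\frac{f^*_{0j}}{\hat f_{0j}}\Big)ds\\
&=\int_{\hat{\mathcal O}}\sum_j\hat\omega_j\hat R_j\Big(\log\frac{f^*_{1j}}{f^*_{0j}}-\operatorname{logit}\hat\pi_j\Big)ds+O(\delta_0^2).
\end{aligned} \tag{12}
$$

Put $s_y=S(y,\hat w_y(s))$. Then $s_y=s+O(\delta_0)$, and (11) gives
$$
\log(f^*_{1j}/f^*_{0j})=\beta a+C(s)+k_j(s_1)-k_j(s_0),
$$
where $C(s)$ does not depend on $j$.

The derivative $k_j'(s_0)$ equals $\partial_w\log(p_{0j}/p_{0,00})/\partial_wS(0,\cdot)$ evaluated at $\hat w_0(s)$. The same expression with $\hat p$ in place of $p$ is $\hat D_j(s)$. The two therefore differ by $O(\delta_0+\delta_1)$, and Taylor's theorem gives
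$$
k_j(s_1)-k_j(s_0)=(s_1-s_0)\hat D_j(s)+O\{\delta_0(\delta_0+\delta_1)\}.
$$
The normal equations at $s$ give
$$
\sum_j\hat\omega_j\hat R_j=\sum_j\hat\omega_j\hat R_j\hat D_j=0,\qquad \sum_j\hat\omega_j\hat R_j\,a=\sum_j\hat\omega_j\hat R_j^2 .
$$
Substituting into (12), the bracket in (5) has conditional mean $\beta\hat{\mathcal I}+O\{\delta_0(\delta_0+\delta_1)\}$.

*Step 4: conclusion.* By (6), Step 2 and Chebyshev's inequality,
$$
\hat{\mathcal I}(\hat\beta^{(1)}-\beta)=(\mathbb P_2-E)\hat\psi+o_P(N^{-1/2})=\mathbb P_2\psi+o_P(N^{-1/2}),
$$
where we used $E\psi=0$. Averaging over the two halves and applying the central limit theorem completes the proof. ∎

**Verification of (6).** Extend each density to the left of zero by $p(-x)=6p(x)-32p(x/2)+27p(x/3)$, and symmetrically to the right of one. The extension is twice continuously differentiable. Convolve it with a smooth, symmetric, compactly supported kernel of bandwidth $b$.

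The convolution is the integral of a known function against $p$, so it has an unbiased sample-mean estimator $\hat p$. The biases of $\hat p$ and $\hat p'$ for $p$ and $p'$ are $O(b^2)$ and $O(b)$. Bernstein's inequality on a fine grid bounds their uniform stochastic errors by $O_P(\{\log N/(Nb)\}^{1/2})$ and $O_P(\{\log N/(Nb^3)\}^{1/2})$.

Taking $b=(\log N/N)^{1/5}$ gives $\delta_0=O_P(b^2)$ and $\delta_1=O_P(b)$. Since $b^3=o(N^{-1/2})$, (6) holds.

### A.4 The Efficiency Bound

**Proof of Result 4(b).** Shrink $\Omega$ to an open interval that contains the range of $\alpha$ and has compact closure in the original $\Omega$. In (2), replace $(\beta,H,\alpha,G)$ by
$$
\big(\beta+\varepsilon c,\ \{1+\varepsilon b(v)\}H,\ \alpha+\varepsilon e(v),\ \{1+\varepsilon g(j,u)\}G\big)
$$
and renormalize. Here $b$ and $e$ are twice continuously differentiable in $w$, and $g$ is bounded. For small $\varepsilon$, Assumptions 1–3 continue to hold. The observed densities are positive and uniformly smooth in $\varepsilon$. Up to centering, the score is
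$$
cAY+b(V)+e(V)E[U\mid J,S]+E[g(J,U)\mid J,S].
$$

We first show that the functions $E[g(J,U)\mid J,S]$ are dense in $L^2(J,S)$. If $\varphi(J,S)$ is orthogonal to all of them, then for each $j$
$$
\int e^{tu}\,\frac{\varphi(j,m(t))}{M_j(t)}\,\Pr(J=j,\alpha(V)\in dt)=0\quad\text{for }G_j\text{-almost every }u .
$$
The integral is over a compact set, so it is an entire function of $u$. It vanishes on the support of $G_j$, which has an accumulation point, and hence it vanishes identically. Uniqueness of Fourier transforms gives $\varphi=0$.

Next, $V$ and $(Y,S)$ determine each other. With $t=m^{-1}(s)$,
$$
E[U\mid J=j,S=s]=(\log M_j)'(t)=m'(t)k_j'(s)+(\log M_{00})'(t).
$$
The nuisance tangent space, with constants added, is therefore the closure $\Lambda$ of the functions
$$
b(Y,S)+e(Y,S)k_J'(S)+\varphi(J,S),
$$
with $b$, $e$ and $\varphi$ square integrable.

Since $E[\psi\mid J,S]=0$, the variable $\psi$ is orthogonal to every function of $(J,S)$. The remaining directions satisfy
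$$
E\big[\psi\,Y\{b(S)+e(S)k_J'(S)\}\big]=\int_{\mathcal O}\sum_j\omega_jR_j(b+eD_j)\,ds=0
$$
by the normal equations. Hence $\psi\perp\Lambda$.

On $\{S\in\mathcal O\}$, we have $AY-\psi=\pi_JR_J+Y(A-R_J)$, and $A-R_J=c_0(S)+c_1(S)k_J'(S)$. On the complement, $\psi=0$ and $Y$ is a function of $S$. Thus $AY-\psi\in\Lambda$, and $\psi$ is the efficient score.

If $\mathcal I>0$, the expansion in (a) has the efficient influence function, so $\hat\beta$ is regular and efficient [13, Chapter 25].

If $\mathcal O$ has length zero, then $\psi=0$ almost surely. There are then submodels with $c=1$ and arbitrarily small Fisher information. The convolution theorem [13, Chapter 8] states that the limit law of a regular estimator has a normal convolution factor with variance equal to the inverse information. No probability law has normal factors of arbitrarily large variance, so no regular estimator exists. ∎

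### A.5 Sharp Bounds for a Binary Proxy

**Proof of Result 5(a).** The law of $U$ can be chosen separately in each cell, so fix $j$ and drop it from the notation. Write $p_{yw}=\Pr(Y=y,W=w\mid J=j)$, $x=e^{\alpha_0+\alpha_uU}$ and $b=e^{\gamma+\beta a}$. The table is generated by (7) if and only if
$$
p=(p_{00},p_{01},p_{10},p_{11})=\int(1,\ x,\ bx^\rho,\ bx^{1+\rho})\,\nu(dx) \tag{13}
$$
for a measure $\nu$ on $(0,\infty)$. The law of $x$ is then $(1+x)(1+bx^\rho)\nu(dx)$. Let $\mathcal C\subset\mathbb R^4$ be the convex cone of vectors of the form (13).

*Necessity.* Let $E$ and $E^*$ denote expectation under the normalized versions of $\nu$ and $x^{1+\rho}\nu$. The condition $L>0$ says that $x$ and $x^\rho$ have positive covariance under $E$. Hence $\rho>0$ and $\nu$ is nondegenerate.

Put $r_i=\kappa_i-\gamma-\beta a-\rho\lambda_i$. From (13),
$$
r_0=\log E[x^\rho]-\rho\log E[x],\qquad r_1=-\big\{\log E^*[x^{-\rho}]-\rho\log E^*[x^{-1}]\big\}.
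$$
Both vanish if $\rho=1$. Otherwise, Jensen's inequality shows that they are nonzero with opposite signs. In either case the line meets the open segment.

*Sufficiency.* Suppose $\rho>0$ and the line contains $(\lambda_0+tL,\kappa_0+tL)$ for some $0<t<1$. With $x=e^{\lambda_0+tL}$,
$$
p_{00}e^{-tL}(1,x,bx^\rho,bx^{1+\rho})=\big(p_{00}e^{-tL},\ p_{01},\ p_{10},\ p_{11}e^{-(1-t)L}\big).
$$
Thus $p$ is an element of $\mathcal C$ plus positive multiples of $(1,0,0,0)$ and $(0,0,0,1)$. These two vectors lie in the closure of $\mathcal C$, as is seen by rescaling the integrand of (13) and letting $x\to0$ or $x\to\infty$. Hence $p$ lies in the closure of $\mathcal C$.

If $\rho\ne1$, the conditions just used are $L>0$ and $r_0r_1<0$. They hold throughout a neighborhood of $p$ in $\mathbb R^4$, so $p$ is interior to the closure of $\mathcal C$. A convex set in $\mathbb R^4$ contains the interior of its closure, so $p\in\mathcal C$.

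If $\rho=1$, then $p_{10}=bp_{01}$. Take $\nu$ to be $p_{00}$ times a lognormal law with $E[x]=p_{01}/p_{00}$ and $E[x^2]/E[x]^2=e^L$. This measure satisfies (13). ∎

**Proof of Result 5(b).** Here $L_j=\tilde\beta_w=:L$ in every cell. By (a), compatibility means that $\rho>0$ and, for some numbers $t_j\in(0,1)$,
$$
\gamma+\beta a=\beta_0^*+L+\beta_a^*a+(\beta_u^*-\rho)\lambda_{1j}+t_j(\rho-1)L\quad\text{for all }j. \tag{14}
$$
Taking $\rho=\beta_u^*$ and $t_j$ constant within each arm produces every value in the stated set.

Conversely, subtract (14) for an untreated cell $j'$ from (14) for a treated cell $j$:
$$
\beta-\beta_a^*=(\beta_u^*-\rho)(\lambda_{1j}-\lambda_{1j'})+(t_j-t_{j'})(\rho-1)L .
$$
By hypothesis, the cells can be chosen so that the first term is at most $-|\rho-\beta_u^*|L$. With $\theta=|t_j-t_{j'}|<1$, the triangle inequality gives
$$
\beta-\beta_a^*\le-|\rho-\beta_u^*|L+\theta|\rho-1|L\le\theta|\beta_u^*-1|L .
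$$
Choosing the cells so that the first term is at least $|\rho-\beta_u^*|L$ gives the corresponding lower bound. Hence $\beta$ belongs to the stated set. ∎
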